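\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Tr{\mathrm{Tr}}
\def\Re{\mathrm{Re}}
\def\Res{\mathrm{Res}}
\def\rT{\mathrm{T}}
\def\rF{\mathrm{F}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\mC{\mathbb{C}}
\def\mR{\mathbb{R}}
\def\mD{\mathbb{D}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cM{\mathcal{M}}
\def\cW{\mathcal{W}}
\def\cC{\mathcal{C}}
\def\fP{\mathfrak{P}}
\def\wh{\widehat}
\def\phi{\varphi}

\title{Covariance-analytic optimal control, rigidity of risk-sensitive costs
and controller order for generic plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear time-invariant output feedback under the covariance-analytic
criteria of Vladimirov and Petersen, which are weighted sums of powers of the
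Hardy-Schatten norms of the closed loop. The weights are nonnegative, that of
the $\cH_2$-norm is positive, and the cost-shaping function satisfies a growth
condition which holds whenever its derivative is rational. The plants are
regular, with more performance outputs than controls and more noises than
measurements. We prove that every feasible problem has a unique optimal
controller, and that the following alternative holds in all such dimensions.
Either the cost is the LQG or a risk-sensitive cost, for which controllers of
the order of the plant are known to be optimal, or else, for almost every
feasible plant, the optimal controller is infinite-dimensional and the least
excess cost $\Delta_N$ of controllers of order $N$ satisfies
$0<\limsup\Delta_N^{1/N}<1$. In the latter case, if the derivative is rational,
as for any finite combination of output energy cumulants, the order required
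for accuracy $\epsilon\to0$ lies between two positive multiples of
$\ln(1/\epsilon)$. The proofs rest on a scalar equation which governs the
multivariable optimal controller near a simple LQG closed-loop pole in the
limit of weak noise.
\end{abstract}

\section{Introduction}

Two classical criteria for linear plants with Gaussian noise have optimal
output-feedback controllers of the order of the plant. One is the mean square
cost of LQG control. The other is the exponential-of-quadratic cost of
risk-sensitive control \cite{BV,W}, whose infinite-horizon version is the
entropy of $\cH_\infty$ theory \cite{GD,MG}. In both cases the controller comes
from two Riccati equations.

Vladimirov and Petersen \cite{VP10,VP22} placed these criteria in the family of
covariance-analytic costs
\begin{equation}\label{Jphi}
 J_\phi(F)=\frac1{2\pi}\int_{\mR}\Tr\,\phi(F(i\omega)^*F(i\omega))\,\rd\omega
 =\sum_{k\ge1}\phi_k\|F\|_{2k}^{2k}.
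\end{equation}
Here $F$ is the closed-loop transfer function, $\phi(z)=\sum\phi_kz^k$ is a
cost-shaping function, and $\|F\|_{2k}$ is a Hardy-Schatten norm. The $k$th
term is proportional to the growth rate of the $k$th cumulant of the output
energy. They showed how to evaluate (\ref{Jphi}) for a given system and related
it to robustness against uncertain noise spectra. For the mean-variance, or
linear quadro-quartic Gaussian (LQQG), cost they also derived necessary
conditions of optimality among controllers of the order of the plant. This
leaves open whether an optimal controller exists, whether it has finite order,
and, if it does not, how many states are needed to approach its cost.

Irrational solutions are familiar in particular problems. Scalar $\cH_p$
extremal problems with rational data lead to fractional powers \cite{MR}.
Megretski \cite{M} proved that the optimal mixed $\cH_2/\cH_\infty$ controller
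is irrational when the constraint is active. Hajar, Kargin, Malik and Hassibi
\cite{HKMH} infer irrationality in a full-information Wasserstein problem from
a square root in its optimality conditions. Such arguments rely on an explicit
formula or a saturated constraint, and neither is available for a general
$\phi$ in multivariable output feedback.

We answer the three questions for costs with $\phi_1>0$ and $\phi_k\ge0$, for
linear time-invariant controllers, and for regular plants with more performance
outputs than controls and more noises than measurements. An optimal controller
exists for weak noise, and it exists at every feasible noise level under a
growth condition on $\phi$ (Theorem~\ref{th:exist}). Our main result,
Theorem~\ref{th:generic}, concerns any $\phi$ which satisfies this condition
and is neither LQG nor risk-sensitive. For \emph{almost every} feasible plant
of any given dimensions, the optimal controller is infinite-dimensional, and
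finite-order controllers approach its cost geometrically but no faster. If
$\phi'$ is rational, there are two-sided geometric bounds for all large orders
(Theorem~\ref{th:order}). Moreover, a single plant satisfying an explicit
condition on its LQG solution distinguishes the two classical costs from all
the others (Theorem~\ref{th:rigid}).

The main new step is a rescaling of the optimality equation near a simple pole
of the LQG closed loop. As the noise intensity tends to zero, the matrix
problem reduces to one scalar equation which still contains the whole function
$\phi$. For the risk-sensitive cost this equation moves the pole, whereas for
the LQQG cost it splits the pole into two branch points. To return from this
limit to a given noise level, we use Gonchar's class of rapidly approximable
functions \cite{G} and an idea of Sadullaev \cite{Sa}.

The remaining sections are arranged as follows.
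Section~\ref{sec:prob} formulates the control problem.
Section~\ref{sec:exist} establishes the existence and analyticity of its
solution.
Section~\ref{sec:limit} derives the weak-noise equation.
Section~\ref{sec:rigid} applies it to finite-dimensional optimal controllers.
Section~\ref{sec:order} relates order to accuracy when $\phi'$ is rational.
Section~\ref{sec:generic} treats general costs and generic plants.
Section~\ref{sec:ex} works out an example, and Section~\ref{sec:conc}
concludes.

\section{Covariance-analytic control problem}\label{sec:prob}

Consider a plant driven by a standard Wiener process $W$:
\[
 \rd X=(AX+B_2u)\rd t+B_1\rd W,\qquad Z=C_1X+D_{12}u,\qquad
 \rd y=C_2X\rd t+D_{21}\rd W .
\]
The dimensions $n,m,p,m_2,p_2$ of $X,W,Z,u,y$ are fixed positive integers with
$p>m_2$ and $m>p_2$. We use the standard normalisation $D_{12}=[0\ \ I]^\rT$,
$D_{21}=[0\ \ I]$. By a \emph{plant} we mean a point $(A,B_1,B_2,C_1,C_2)$ of
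the set $\fP$ on which
\begin{align*}
 &(A,B_2),\quad (A-B_1D_{21}^\rT C_2,\ B_1(I-D_{21}^\rT D_{21}))
 &&\text{are stabilisable},\\
 &(A,C_2),\quad (A-B_2D_{12}^\rT C_1,\ (I-D_{12}D_{12}^\rT)C_1)
 &&\text{are detectable}.
\end{align*}
This set is open, and its complement has Lebesgue measure zero. It is also
connected. Indeed, the shifts $A\mapsto A-\tau I$, $\tau\ge0$, preserve $\fP$
and, for large $\tau$, move any given segment into $\fP$.

We recall the LQG solution and the associated Youla parameterisation
\cite[Chapters 12 and 14]{ZDG}. Write $G^\sim(s):=G(-s)^\rT$. Let $P_c,P_f$ be
the stabilising solutions of the control and filtering Riccati equations. They
are real analytic on $\fP$ by the implicit function theorem. The gains
$K:=-B_2^\rT P_c-D_{12}^\rT C_1$ and $L:=-P_fC_2^\rT-B_1D_{21}^\rT$ make
$A_K:=A+B_2K$ and $A_L:=A+LC_2$ Hurwitz. Put
\begin{gather}
 E_c:=(C_1+D_{12}K)(sI-A_K)^{-1},\qquad E_f:=(sI-A_L)^{-1}(B_1+LD_{21}),
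 \nonumber\\
 U:=D_{12}+E_cB_2,\qquad V:=D_{21}+C_2E_f,\nonumber\\
 F_0:=E_cB_1-UKE_f=C_1E_f-E_cLV.\label{F0}
\end{gather}
Then $F_0$ is the LQG closed loop, $U^\sim U=I$, $VV^\sim=I$, and
\begin{equation}\label{anti}
 U^\sim E_c=-B_2^\rT(sI+A_K^\rT)^{-1}P_c,\qquad
 E_fV^\sim=-P_f(sI+A_L^\rT)^{-1}C_2^\rT .
\end{equation}
Strictly proper stabilising controllers of finite order correspond bijectively
to stable strictly proper real-rational matrices $Q$, with closed loop
\begin{equation}\label{Youla}
 F=F_0+UQV .
\end{equation}
The order (McMillan degree) of the controller and that of $Q$ differ by at most
$n$. Infinite-dimensional controllers are included by allowing any
$Q\in\cH_2\cap\cH_\infty$ with a real impulse response.

Throughout the paper,
\begin{equation}\label{phi}
 \phi(z)=z+\sum_{k\ge2}\phi_kz^k,\qquad \phi_k\ge0,
\end{equation}
with radius of convergence $R\in(0,\infty]$. We call $\phi$ \emph{classical} if
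it is $z$ or $-\nu^{-1}\ln(1-\nu z)$ with $\nu>0$. These are the LQG and
risk-sensitive costs. Equivalently, the function
\begin{equation}\label{eta}
 \eta(z):=\frac1z\Big(\frac1{\phi'(z)}-1\Big)
\end{equation}
is constant. We call $\phi$ \emph{steep} if
\begin{equation}\label{steep}
 \sup_{0\le z<R}\frac{\phi''(z)}{\phi'(z)^2}<\infty,
 \qquad\text{and}\qquad \phi'(R-)=\infty\ \text{ when }R<\infty .
\end{equation}
If $\phi'$ is rational, then $\phi$ is steep, since $\phi'$ either is a
polynomial or has a pole at $R$ by Pringsheim's theorem. This covers the
classical costs, all polynomials (\ref{phi}), and the function $z/(1-z)$, which
is conjugate to the spectral Wasserstein penalty $(\sqrt v-1)^2$.

For a noise intensity $\theta>0$, the problem is to minimise
\begin{equation}\label{cost}
 \cJ_\theta(Q):=\frac1\theta J_\phi(\sqrt\theta F)
 =\sum_{k\ge1}\phi_k\theta^{k-1}\|F\|_{2k}^{2k}
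\end{equation}
over the \emph{admissible} $Q$, that is, those with $\theta\|F\|_\infty^2<R$.
The value $\theta=0$ gives the LQG problem. Let $\gamma$ be the infimum of
$\|F\|_\infty$ over finite-order controllers. The problem is \emph{feasible} if
$\theta\gamma^2<R$. In that case, let $J_N$ be the infimum of (\ref{cost}) over
admissible controllers of order at most $N$, with $\inf\emptyset=\infty$, and
put
\[
 \Delta_N(\theta):=J_N-\lim_{M\to\infty}J_M .
\]
For classical costs, $\Delta_n(\theta)=0$, and the minimum is attained by the
LQG controller or the central $\cH_\infty$ controller \cite{GD,MG}.

Below, $C$ without a subscript denotes positive constants which may change from
line to line. The symbols $\|\cdot\|$ and $\|\cdot\|_\rF$ denote the operator
and Frobenius norms, and $\overline\mC_\pm$ are the closed right and left
half-planes, including $\infty$.

\section{Existence and analyticity of the optimal controller}\label{sec:exist}

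Equip complex matrices with the real inner product $\Re\,\Tr(M^*N)$, and let
$\langle\cdot,\cdot\rangle$ be its integral over the imaginary axis against
$\rd\omega/2\pi$. The derivative $H_M$ of the map
$M\mapsto M\phi'(\theta M^*M)$ is half the Hessian of
$\sum\phi_k\theta^{k-1}\Tr(M^*M)^k$. Each term of this sum is convex, and the
derivative of $M(M^*M)^{k-1}$ has norm at most $(2k-1)\|M\|^{2k-2}$. Hence
$H_M$ is self-adjoint and
\begin{equation}\label{Hess}
 I\preccurlyeq H_M\preccurlyeq(\phi'(z)+2z\phi''(z))I,\qquad z=\theta\|M\|^2 .
\end{equation}
It follows that
$\cJ_\theta(Q+\delta)\ge\cJ_\theta(Q)+2\langle Y,\delta\rangle+\|\delta\|_2^2$
for admissible $Q$ and $Q+\delta$, where
\begin{equation}\label{Y}
 Y:=U^\sim F\phi'(\theta F^\sim F)V^\sim .
\end{equation}
Let $\Pi$ be the orthogonal projection of $L^2$ onto $\cH_2$. An admissible
solution $Q_\theta$ of
\begin{equation}\label{EL}
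 \Pi Y=0
\end{equation}
is therefore the unique minimiser, and every admissible $Q$ satisfies
\begin{equation}\label{gap}
 \cJ_\theta(Q)-\cJ_\theta(Q_\theta)\ge\|Q-Q_\theta\|_2^2 .
\end{equation}
By (\ref{F0}) and (\ref{anti}), $\Pi(U^\sim F_0V^\sim)=0$, so the solution at
$\theta=0$ is zero.

Let a dot denote $\rd/\rd\omega$. We solve (\ref{EL}) in the Sobolev space
$\cW$ of matrix functions $G$ on the imaginary axis with $G,\dot G\in L^2$ and
real inverse Fourier transform. Its elements are continuous and vanish at
infinity, and $\|G\|_\infty^2\le C\|G\|_2\|\dot G\|_2$. The projection $\Pi$
commutes with $\rd/\rd\omega$. Put $\cW_+:=\Pi\cW$.

\begin{lemma}\label{lem:IFT}
An admissible solution of (\ref{EL}) in $\cW_+$ at $\theta_0\ge0$ extends to a
real analytic family of solutions in $\cW_+$ for $\theta$ near $\theta_0$.
\end{lemma}

\begin{proof}
With the constants adjoined, the square matrices in $\cW$ form a Banach
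algebra. An element is invertible if and only if its determinant has no zeros
on $i\mR\cup\{\infty\}$. Thus $\theta_0F^\sim F$ has spectral radius
$\theta_0\|F\|_\infty^2<R$, and $(\theta,Q)\mapsto\Pi Y\in\cW_+$ is real
analytic near the given solution. Its derivative in $Q$ is
$T\delta=\Pi(\cM\delta)$, where
\begin{equation}\label{M}
 \cM\delta:=U^*H_F(U\delta V)V^*
\end{equation}
acts pointwise. Here $\cM\succcurlyeq I$ is bounded and $\dot\cM\in L^2$.

Let $T_\tau:=(1-\tau)I+\tau T$ for $0\le\tau\le1$. Pairing $T_\tau\delta$ with
$\delta$, and its derivative with $\dot\delta$, gives
\[
 \|\delta\|_2\le\|T_\tau\delta\|_2,\qquad
 \|\dot\delta\|_2\le\Big\|\frac{\rd}{\rd\omega}T_\tau\delta\Big\|_2
 +C\|\delta\|_\infty .
\]
Since $\|\delta\|_\infty^2\le C\|\delta\|_2\|\dot\delta\|_2$, we obtain
$\|\delta\|_{\cW}\le C\|T_\tau\delta\|_{\cW}$ uniformly in $\tau$. By the
method of continuity, $T$ is invertible on $\cW_+$, and the analytic implicit
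function theorem applies.
\end{proof}

Let $[0,\theta_*)$ be the largest interval on which (\ref{EL}) has an
admissible solution $Q_\theta\in\cW_+$. By Lemma~\ref{lem:IFT} and uniqueness,
$\theta_*>0$ and $Q_\theta$ is real analytic on this interval. We use the same
notation for its holomorphic extension to a connected complex neighbourhood of
$[0,\theta_*)$, where (\ref{Y}) and (\ref{EL}) remain valid.

The next proof combines the classical estimate for analytic functions with
values in a sector \cite[Chapter III]{Ga} with translation invariance, which
was used for best approximation by Shapiro \cite{Sh}.

\begin{lemma}\label{lem:global}
If $\phi$ is steep, then $\theta_*\ge R/\gamma^2$.
\end{lemma}

\begin{proof}
Suppose $\theta_*<R/\gamma^2$. Choose a rational $Q^\circ$, with closed loop
$F^\circ$, and numbers $\varrho>0$ and $0<\kappa<1$ such that
$\|F^\circ\|_\infty\le\kappa\varrho$ and $\theta_*\varrho^2<R$. Let
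$Q=Q_\theta$ with $\theta<\theta_*$. All constants below are independent of
$\theta$. By optimality, $\|F\|_2^2\le\cJ_{\theta_*}(Q^\circ)$. On the
imaginary axis, put
\[
 G:=F\phi'(\theta F^*F),\quad \mu:=1+\|G\|_\rF,\quad
 e:=e_0+\Tr(G^*F),\quad e_0:=m\varrho^2\phi'(\theta_*\varrho^2).
\]
Considering separately the singular values of $F$ below and above $\varrho$, we
see that the nuclear norm of $G$ is at most $e/\varrho$ and that
$\phi'(\theta\|F\|^2)\le C\mu$. With (\ref{steep}) and (\ref{Hess}), this gives
\begin{equation}\label{mu}
 \mu\le Ce,\qquad \|F\|_\rF\le\|G\|_\rF\le C\mu\|F\|_\rF,\qquad
 \|H_F\|\le C\mu^2 .
\end{equation}

By (\ref{EL}), the function $h:=\Tr(Y^\sim(Q-Q^\circ))$ belongs to
$\cH_1\cap\cH_\infty$. On the axis it equals $\Tr(G^*(F-F^\circ))$, so that
$|h+e_0-e|\le\kappa e$. Hence $|\arg(h+e_0)|\le\arcsin\kappa$ on the axis, and
$\Re(h+e_0)\ge(1-\kappa)e_0$ throughout the right half-plane. Fix $1<r<2$ with
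$r\arcsin\kappa<\pi/2$. The function $(h+e_0)^r-e_0^r$ lies in $\cH_1$, so its
integral over the axis is zero. For a sufficiently large constant $\mu_0>1$,
its real part is at least $\mu^r/C$ on $\Omega:=\{\omega:\mu>\mu_0\}$. Outside
$\Omega$, its modulus is at most $C\|F\|_\rF\|F-F^\circ\|_\rF$ by (\ref{mu}).
Therefore,
\begin{equation}\label{Lr}
 \int_\Omega\mu^r\rd\omega\le C .
\end{equation}

Complete $U$ and $V$ to square rational inner matrices $\wh U,\wh V$
\cite[Chapter 13]{ZDG}. Put $\wh F:=\wh U^*F\wh V^*$, and define $\wh F_0$ and
$\wh G$ likewise. Then $\wh F-\wh F_0=\mathrm{diag}(Q,0)$, and the upper left
block of $\wh G$ is $Y$. Let $S,S_0$ be the derivatives of $\wh F,\wh F_0$ in
$\omega$, and let $H:=H_{\wh F}$. The derivative of $\wh G$ is $HS$, so
$\langle HS,S-S_0\rangle=\langle\dot Y,\dot Q\rangle=0$. The function $S_0$ is
fixed and belongs to $L^2\cap L^\infty$. With $\bar\mu:=\max\mu$, the
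Cauchy-Schwarz inequality, (\ref{mu}) and (\ref{Lr}) yield
\begin{equation}\label{energy}
 \langle HS,S\rangle\le\langle HS_0,S_0\rangle
 \le C+C\int_\Omega\mu^2\rd\omega\le C\bar\mu^{2-r}.
\end{equation}
Also, $\dot\mu^2\le\|HS\|_\rF^2\le C\mu^2\,\Re\,\Tr(S^*HS)$ almost everywhere.
Since $\mu\to1$ at infinity,
\[
 \bar\mu^{r/2}-\mu_0^{r/2}\le\int_\Omega\mu^{r/2}\frac{|\dot\mu|}{\mu}\rd\omega
 \le C\bar\mu^{1-r/2}
\]
by (\ref{Lr}) and (\ref{energy}). As $r>1$, it follows that $\bar\mu\le C$.

Thus $\|F\|_\infty$ and $\phi'(\theta\|F\|_\infty^2)$ are bounded, and by
(\ref{steep}) the numbers $\theta\|F\|_\infty^2$ stay in a compact subset of
$[0,R)$. By (\ref{energy}), $Q_\theta$ is bounded in $\cW_+$. Along a sequence
$\theta\uparrow\theta_*$, it converges weakly and pointwise to an element of
$\cW_+$ which is admissible at $\theta_*$. The corresponding functions $Y$ are
bounded in $L^2$ and converge pointwise, hence weakly. The limit therefore
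solves (\ref{EL}), and Lemma~\ref{lem:IFT} contradicts the definition of
$\theta_*$.
\end{proof}

\begin{theorem}\label{th:exist}
For every plant, every $\phi$ in (\ref{phi}) and every
$\theta_0\in[0,\theta_*)$, the following assertions hold.
\begin{itemize}
\item[(a)] $Q_{\theta_0}$ is the unique minimiser of (\ref{cost}).
\item[(b)] $Q_\theta(s)$ is holomorphic in $(s,\theta)$ near
$\overline\mC_+\times\{\theta_0\}$, and the corresponding $Y_\theta(s)$ is
holomorphic near $\overline\mC_-\times\{\theta_0\}$.
\item[(c)] The problem is feasible, $\lim J_N=\cJ_{\theta_0}(Q_{\theta_0})$,
and $\limsup_{N\to\infty}\Delta_N(\theta_0)^{1/N}<1$.
\end{itemize}
If $\phi$ is steep, then $\theta_*=R/\gamma^2$, so these assertions hold for
every feasible problem.
\end{theorem}

\begin{proof}
Part (a) follows from (\ref{gap}). For (b) we use a reflection argument, as in
Lempert's theory of extremal discs \cite{Le}. Write (\ref{Y}) as
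\begin{equation}\label{system}
 Y=\Phi(s,\theta,Q,Q^\sim),
\end{equation}
treating $Q$ and $Q^\sim$ as independent complex matrices. Fix
$s_0\in i\mR\cup\{\infty\}$. The function $\Phi$ is holomorphic near the values
of its arguments at $(s_0,\theta_0)$. Its derivative in the third argument is
the complex linear part
$\delta\mapsto\frac12(\cM\delta-i\cM(i\delta))$ of (\ref{M}), which is bounded
below by $I$. Hence (\ref{system}) is locally equivalent to
$Q=\Psi(s,\theta,Q^\sim,Y)$ with $\Psi$ holomorphic.

The functions $Q_\theta^\sim$ and $Y_\theta$ are jointly holomorphic for
$\Re\,s<0$ and continuous up to the axis, including $\infty$. By Morera's
theorem, $\Psi(s,\theta,Q^\sim_\theta(s),Y_\theta(s))$ continues $Q_\theta$
across the axis near $s_0$. Compactness gives the assertion for $Q_\theta$, and
(\ref{system}) then gives it for $Y_\theta$.

By (b), $(1+s)Q_{\theta_0}(s)$ is a holomorphic function of $(1-s)/(1+s)$ near
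the closed unit disc. Truncation of its Taylor series gives approximations
\begin{equation}\label{Lag}
 Q=\sum_{j<M}q_j\frac{(1-s)^j}{(1+s)^{j+1}},\qquad q_j\in\mR^{m_2\times p_2},
\end{equation}
of order at most $m_2M$, which converge geometrically to $Q_{\theta_0}$ in
$\cH_2$ and $\cH_\infty$. They are admissible for large $M$. By (\ref{Hess})
and (\ref{EL}), their excess cost is at most $C\|Q-Q_{\theta_0}\|_2^2$. This
proves (c). In particular, $\theta_*\le R/\gamma^2$, and
Lemma~\ref{lem:global} gives the last assertion.
\end{proof}

Geometric convergence is thus achieved by minimising (\ref{cost}) over the
coefficients in (\ref{Lag}). This is a finite-dimensional strongly convex
problem, whose objective can be evaluated by the recursions of \cite{VP22}.

\section{Weak-noise limit at a closed-loop pole}\label{sec:limit}

Put $d(s):=\det(sI-A_K)\det(sI-A_L)$. A simple root $\lambda$ of $d$ will be
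called a \emph{simple LQG pole}. We associate with it the residues
\begin{equation}\label{ab}
 \alpha:=\Res_\lambda\Tr(F_0^\sim F_0),\qquad
 \beta:=\begin{cases}
 \Res_\lambda\Tr(F_0^\sim UU^\sim F_0)&\text{if }\det(\lambda I-A_K)=0,\\
 \Res_\lambda\Tr(F_0V^\sim VF_0^\sim)&\text{if }\det(\lambda I-A_L)=0,
 \end{cases}
\end{equation}
and, when $\alpha\ne0$, the \emph{ratio} $\chi:=\beta/\alpha$. These complex
numbers depend only on the LQG solution.

\begin{lemma}\label{lem:limit}
Let $\lambda$ be a simple LQG pole. There exist constant complex vectors $a,b$
and a function $t(x,\theta)$, holomorphic near the origin of $\mC^2$, such that
$g_\theta:=a^\rT Q_\theta b$ has the following properties.
\begin{itemize}
\item[(a)] For small complex $\theta\ne0$, $g_\theta$ extends holomorphically
to a domain containing $\overline\mC_+$ and a circle $\cC$ centred at
$\lambda$. For large $|s|$, the principal part of its Laurent series on $\cC$
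equals $t(\theta/(s-\lambda),\theta)$.
\item[(b)] The function $\sigma(x):=x(\alpha+t(x,0))$ satisfies
\begin{equation}\label{key}
 \sigma=x\big(\alpha+\beta\sigma\eta(\sigma)\big),
\end{equation}
with $\eta$ given by (\ref{eta}).
\end{itemize}
\end{lemma}

\begin{proof}
Transposition of the plant preserves the cost and interchanges the two cases in
(\ref{ab}). We may therefore assume that $\lambda$ is an eigenvalue of $A_K$.
Then $\Res_\lambda E_c=vw^\rT$ for some vectors $v,w$. The functions $E_f$ and
$V$ are regular at $\lambda$. So is $U^\sim F_0$, by (\ref{F0}) and
(\ref{anti}).

Expand $Q_\theta=\sum_{j\ge1}\theta^jQ^{(j)}$ and $F=\sum_{j\ge0}\theta^jF_j$,
where $F_j=UQ^{(j)}V$ for $j\ge1$. We claim that $Q^{(j)}$ is rational, that
$d^{2j}Q^{(j)}$ is a polynomial, and that $Q^{(j)}$ has a pole of order at most
$j$ at $\lambda$. Equation (\ref{EL}) reads
\[
 Q=-\Pi\big(U^\sim F(\phi'(\theta F^\sim F)-I)V^\sim\big).
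\]
Thus $Q^{(j)}$ is the stable part of a linear combination of products
\[
 U^\sim F_{i_0}F_{l_1}^\sim F_{i_1}\cdots F_{l_k}^\sim F_{i_k}V^\sim ,
\]
in which $k\ge1$ and the indices sum to $j-k$. The conjugated factors have no
poles in the left half-plane. By induction, $d^{2i+1}F_i$ is a polynomial for
$i<j$, so the power of $d$ needed to cancel the stable poles of the product is
at most $2(j-k)+k+1\le2j$. At $\lambda$, the factor $U^\sim F_{i_0}$ has a pole
of order at most $i_0$, and each remaining $F_i$ has a pole of order at most
$i+1$. The total is at most $j$, which proves the claim.

Analyticity in $\theta$ gives $\|Q^{(j)}\|_\infty\le C^j$. By the maximum
principle,
\[
 \|Q^{(j)}(s)\|\le C^j|d(-s)/d(s)|^{2j},\qquad \Re\,s<0 .
\]
Hence, for small $\theta$, the series for $Q_\theta$ converges uniformly
outside fixed small discs about the roots of $d$, and in particular near a
circle $\cC$ which surrounds only $\lambda$. Let $Q_{jk}$ be the coefficient of
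$(s-\lambda)^{-k}$ in $Q^{(j)}$. Cauchy's estimates show that
\[
 q(x,\theta):=\sum_{j\ge k\ge1}Q_{jk}\theta^{j-k}x^k
\]
converges near the origin. This proves (a) with $t=a^\rT qb$, for any $a,b$.

For (b), consider formal series $G=\sum_{j\ge0}\theta^jG_j(s)$ with rational
matrix coefficients such that $G_j$ has a pole of order at most $j$ at
$\lambda$. This class is closed under sums and products, and the map
\[
 [G]:=\sum_{j\ge0}x^j\lim_{s\to\lambda}(s-\lambda)^jG_j(s)
\]
respects both operations. If all the $G_j$ are regular at $\lambda$, then
$[G]=G_0(\lambda)$. Put
\[
 q:=[Q_\theta]=q(x,0),\quad M:=(U^\sim F_0)(\lambda),\quad
 f:=F_0^\sim(\lambda)v,\quad \ell:=w^\rT(B_2q-L).
\]
By (\ref{F0}) and (\ref{Youla}), $F=C_1E_f+D_{12}QV+E_c(B_2Q-L)V$. With $V$ and
$V^\sim$ evaluated at $\lambda$ from now on, we obtain
\[
 [\theta F]=xv\ell V,\qquad [\theta F^\sim F]=xf\ell V,\qquad
 [U^\sim F]=M+qV .
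\]
Choose $a:=B_2^\rT w$ and $b:=Vf$, and write $t=a^\rT qb$. The residues
(\ref{ab}) are $\alpha=-w^\rT Lb$ and $\beta=a^\rT Mf$. The matrix $xf\ell V$
has rank at most one and trace $x\ell b=x(\alpha+t)=\sigma$. Therefore,
\[
 [\phi'(\theta F^\sim F)]=I+\frac{\phi'(\sigma)-1}{\sigma}\,xf\ell V ,
\]
where the quotient is a power series in $\sigma$. Since $VV^\sim=I$,
\[
 [Y]=MV^\sim+q+\frac{\phi'(\sigma)-1}{\sigma}\,x(M+qV)f\ell .
\]
On the other hand, (\ref{EL}) says that every coefficient of $Y$ is regular in
the left half-plane, so $[Y]=MV^\sim$. Equating the two expressions and
multiplying by $a^\rT$ on the left and $b$ on the right gives
\[
 t+(\phi'(\sigma)-1)(\beta+t)=0 .
\]
Thus $t=\beta(1/\phi'(\sigma)-1)=\beta\sigma\eta(\sigma)$, which is
(\ref{key}).
\end{proof}

When $\alpha\ne0$, equation (\ref{key}) can be written as
\begin{equation}\label{xi}
 \frac1{\alpha x}=\xi_\chi(\sigma),\qquad \xi_\chi(z):=\frac1z+\chi\eta(z).
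\end{equation}
Up to a scaling of $x$, the plant enters this equation only through the number
$\chi$.

\section{Costs with finite-dimensional optimal controllers}\label{sec:rigid}

Call a plant \emph{nondegenerate} if it has two simple LQG poles whose ratios
are defined, nonzero and different. This condition does not involve $\phi$, and
it holds for almost every plant by Lemma~\ref{lem:generic} below.

\begin{theorem}\label{th:rigid}
Suppose the plant is nondegenerate and $\phi$ in (\ref{phi}) is not classical.
Then, for every $N$, the set of $\theta$ for which $Q_\theta$ is rational of
order at most $N$ has no accumulation point in $[0,\theta_*)$. In particular,
the optimal controller is infinite-dimensional for all but countably many
$\theta\in(0,\theta_*)$.
\end{theorem}

\begin{proof}
By Kronecker's theorem, a power series $\sum_{k\ge0}c_kx^k$ is rational of
degree at most $N$ if and only if all minors of size $N+1$ of the Hankel matrix
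$(c_{i+j-1})_{i,j\ge1}$ vanish.

Suppose there is an accumulation point, and apply Lemma~\ref{lem:limit} at
either of the two poles. The minors formed from the Taylor series of $g_\theta$
at $s=1$ are analytic in $\theta$, so they vanish identically. Thus $g_\theta$
is rational of degree at most $N$ for every $\theta$. Its principal part on
$\cC$ is a sum of some of its partial fractions, so $t(\cdot,\theta)$ also has
degree at most $N$ for small $\theta\ne0$. By continuity of the minors, the
same holds at $\theta=0$. Hence $\sigma$ is a rational function of $x$.

By (\ref{xi}), $z$ is then a rational function of $\xi_\chi(z)$. Since
$\chi\ne0$, so is $\eta(z)$. This holds for both ratios $\chi_1,\chi_2$.
Consequently, each of $\xi_{\chi_1},\xi_{\chi_2}$ is a rational function of the
other, and they are related by a M\"obius transformation. Both are $1/z+O(1)$
as $z\to0$, so the transformation is a translation. Therefore
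$(\chi_1-\chi_2)\eta$ is constant and $\phi$ is classical, a contradiction.
\end{proof}

\section{Controller order and accuracy}\label{sec:order}

When $\phi'$ is rational, irrationality of the optimal controller implies a
quantitative bound. The next lemma is a weak form of known results on rational
approximation of multivalued functions \cite{BSY,GR}. We include a direct
proof.

\begin{lemma}\label{lem:Liouville}
Let $g\in\cH_2$ be a scalar irrational function, holomorphic near
$\overline\mC_+$. Suppose that, near the imaginary axis, it satisfies a
nontrivial polynomial equation with coefficients holomorphic near
$\overline\mC_-$. Then there is a constant $C$ such that
$\|g-r\|_2\ge\re^{-CN}$ for all $N\ge1$ and all rational $r\in\cH_2$ of degree
at most $N$.
\end{lemma}

\begin{proof}
Let $P(s,g)=0$ be such an equation of least degree $k$. Then $P$ is irreducible
over the field of functions meromorphic near $\overline\mC_-$. Also $k\ge2$,
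since otherwise $g$ would be meromorphic on the whole sphere.

Take a spherical disc slightly larger than $\overline\mC_-$, and identify it
with the unit disc $\mD$ by a M\"obius coordinate $\zeta$. We may assume that
the coefficients of $P$ are holomorphic near $\overline\mD$ and that
$P(\zeta,g)=0$ on $\partial\mD$. Let $\Sigma\subset\mD$ be the finite set of
zeros of the leading coefficient and the discriminant of $P$. Choose a
connected finite union $\Gamma\subset\mD\setminus\Sigma$ of horizontal and
vertical segments which contains loops generating the fundamental group of
$\mD\setminus\Sigma$. For small $\tau_0>0$, the translates
$\Gamma_\tau:=\Gamma+(1+i)\tau$, $0\le\tau\le\tau_0$, have the same property
and lie in one compact subset of $\mD\setminus\Sigma$. For some $\rho>0$, on
this compact set the roots of $P$ are at least $2\rho$ apart and the leading
coefficient has modulus at least $\rho$.

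Let $\zeta_j$ be the poles of $r$, counted with multiplicity. The distance from
$\zeta_j$ to any one segment of $\Gamma_\tau$ is at least $|\tau-\tau'|$ for
some real $\tau'$. The mean over $\tau$ of
$\ln\mathrm{dist}(\zeta_j,\Gamma_\tau)$ is therefore bounded below by a
constant independent of $\zeta_j$. Hence there is a $\tau$ such that
$\prod_j|\zeta-\zeta_j|\ge\re^{-CN}$ on $\Gamma_\tau$.

We may assume that $\epsilon:=\|g-r\|_2\le1$. Since $\partial\mD$ is a compact
subset of the open right half-plane, $|P(\zeta,r)|\le C\epsilon$ there.
Multiply $P(\zeta,r)$ by the $k$th power of the Blaschke product with zeros
$\zeta_j$. The maximum principle then gives
\[
 |P(\zeta,r(\zeta))|\le\epsilon\,\re^{CN},\qquad\zeta\in\Gamma_\tau .
\]
If the right-hand side were less than $\rho^{k+1}$, then $r(\zeta)$ would be at
distance less than $\rho$ from exactly one root of $P(\zeta,\cdot)$. This root
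would be continuous on $\Gamma_\tau$ and hence invariant under monodromy. It
would extend to a single-valued root on $\mD\setminus\Sigma$. Its product with
the leading coefficient is bounded, so it would be meromorphic in $\mD$,
contrary to irreducibility. Thus $\epsilon\ge\rho^{k+1}\re^{-CN}$.
\end{proof}

\begin{theorem}\label{th:order}
Suppose $\phi$ satisfies (\ref{phi}) and $\phi'$ is rational. Then, for every
plant and every feasible $\theta$, either the optimal controller has finite
order, or there are $0<\rho_1\le\rho_2<1$, depending on the problem, such that
\begin{equation}\label{two}
 \rho_1^N\le\Delta_N(\theta)\le\rho_2^N\qquad\text{for all large }N .
\end{equation}
If the plant is nondegenerate and $\phi$ is not classical, the values of
$\theta$ in the first alternative have no accumulation point in
$[0,R/\gamma^2)$. In particular, (\ref{two}) then holds for all sufficiently
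small $\theta>0$.
\end{theorem}

\begin{proof}
Since $\phi$ is steep, $\theta_*=R/\gamma^2$. Fix $\theta_0\in[0,\theta_*)$.
Let $\mathcal O$ be the ring of germs of holomorphic functions along
$\overline\mC_-\times\{\theta_0\}$, and let $\mathbb F$ be its field of
fractions. By Theorem~\ref{th:exist}(b), $\mathbb F$ contains the entries of
$Q_\theta^\sim$ and $Y_\theta$. It also contains all rational functions of
$(s,\theta)$. The entries of $Q_\theta$ lie in an extension of $\mathbb F$,
namely the corresponding field along $(i\mR\cup\{\infty\})\times\{\theta_0\}$.

These entries solve (\ref{system}), which is a square system of rational
equations over $\mathbb F$. Its Jacobian is nonsingular by the proof of
Theorem~\ref{th:exist}. A solution with nonsingular Jacobian is algebraic over
the ground field \cite[Chapter VIII, \S5]{La}. Thus each entry $g$ of
$Q_\theta$ satisfies
\begin{equation}\label{alg}
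 \sum_{j=0}^ka_j(s,\theta)g^j=0,\qquad a_j\in\mathcal O,\quad a_k\ne0 .
\end{equation}
After division by a power of $\theta-\theta_0$, this relation remains
nontrivial at $\theta_0$. If some entry is irrational at $\theta_0$, then
Lemma~\ref{lem:Liouville} and (\ref{gap}) give
$\Delta_N(\theta_0)\ge\re^{-C(N+n)}$. Together with Theorem~\ref{th:exist}(c),
this proves (\ref{two}).

Now write $a_k=(\theta-\theta_0)^la$ with $a(\cdot,\theta_0)\not\equiv0$. By
Hurwitz's theorem, the number of zeros of $a_k(\cdot,\theta)$ in
$\overline\mC_-$ is bounded for $\theta\ne\theta_0$ near $\theta_0$. If $g$ is
rational at such a $\theta$, then (\ref{alg}) holds throughout $\overline\mC_-$
and shows that $a_kg$ has no poles there. The degree of $g$ is therefore at
most this number of zeros. Hence the rational $Q_\theta$ have bounded order
near $\theta_0$, and Theorem~\ref{th:rigid} excludes accumulation at
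$\theta_0$.
\end{proof}

The bounds (\ref{two}) say that the least controller order with excess cost at
most $\epsilon$ lies between two positive multiples of $\ln(1/\epsilon)$ as
$\epsilon\to0$. Up to a constant factor, (\ref{Lag}) attains this order.

\section{General costs and generic plants}\label{sec:generic}

For general $\phi$ there is no equation (\ref{alg}). Instead, we transfer the
rate of approximation itself to the weak-noise limit.

Call a function $g$, holomorphic in a domain $D$ of the Riemann sphere,
\emph{fast} if, on some closed disc in $D$, its uniform distance $\epsilon_N$
from the rational functions of degree at most $N$ satisfies
$\epsilon_N^{1/N}\to0$. This property is invariant under M\"obius changes of
variable. Gonchar's theorem \cite{G} states that the complete analytic
continuation of a fast function is single-valued. We also need the following
facts, which go back to \cite{G} and \cite{Sa}. Recall that a polar set is one
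of zero logarithmic capacity, and that such a set has zero length \cite{Ra}.

\begin{lemma}\label{lem:fast}
(a) Let $g$ be fast in $D$, and let $\cC\subset D\cap\mC$ be a circle. Then the
Cauchy integral of $g$ over $\cC$ satisfies $\epsilon_N^{1/N}\to0$ on every
closed disc disjoint from $\cC$. In particular, any closed disc in $D$ can be
used in the definition, and every germ of $g$ is fast.

(b) Let $g(x,z)$ be holomorphic near $\{x_0\}\times\Omega$, where
$\Omega\subset\mC$ is a domain. Then the set of $z$ for which the germ
$g(\cdot,z)$ is fast is either polar or the whole of $\Omega$.
\end{lemma}

\begin{proof}
(a) We may assume that the disc in the definition is bounded. Write the
approximants as ratios $u_N/v_N$ of polynomials of degree at most $N$, with
$\max|v_N|=1$ on that disc. Choose a bounded domain $D'$, with closure in $D$,
which contains the disc and a thin closed annulus about $\cC$. The
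Bernstein-Walsh inequality gives $|v_Ng-u_N|\le C^N$ on $D'$. By the
two-constants theorem, $|v_Ng-u_N|^{1/N}\to0$ uniformly on the annulus.

If $z_j$ are the zeros of $v_N$, comparison with a point where $|v_N|=1$ gives
$|v_N(s)|\ge C^{-N}\prod_j\min(1,|s-z_j|)$ on $D'$. Averaging over the radius,
as in Lemma~\ref{lem:Liouville}, yields a concentric circle in the annulus on
which $|v_N|\ge C^{-N}$. Integrate $g-u_N/v_N$ against the Cauchy kernel over
this circle. On either side of it, the Cauchy integral of $u_N/v_N$ is rational
of degree at most $N$. This proves the first assertion. The second follows from
Cauchy's formula, after a M\"obius transformation if the disc contains
$\infty$.

(b) By connectedness, it suffices to treat a small disc $\Omega$. After an
affine change of $x$, we may assume that $g=\sum c_k(z)x^k$ is holomorphic and
bounded on $\{|x|<2\}\times\Omega$. Let $s_1\ge s_2\ge\dots$ be the singular
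values of the Hankel operator $\Gamma(z):=(c_{i+j-1}(z))_{i,j\ge1}$ on
$\ell^2$.

If $g(\cdot,z)$ is fast, then $s_N^{1/N}\to0$, by (a) applied to the unit disc
and Kronecker's theorem. Conversely, by the Adamjan-Arov-Krein theorem
\cite{AAK}, there is a Hankel operator of rank at most $N$ at distance
$s_{N+1}$ from $\Gamma(z)$. Its first column, together with $c_0$, defines a
rational function of degree at most $N$ which is within $s_{N+1}$ of $g$ on
$|x|\le1/2$. Since the $s_j$ decrease, $g(\cdot,z)$ is fast if and only if
\[
 h_N(z):=N^{-2}\ln(s_1\cdots s_N)=N^{-2}\ln\|{\textstyle\bigwedge^N}\Gamma(z)\|
 \longrightarrow-\infty .
\]
The functions $h_N$ are subharmonic and uniformly bounded above. By the
Brelot-Cartan theorem \cite[\S3.4]{Ra}, $\limsup h_N$ coincides outside a polar
set with its upper semicontinuous regularisation, which is subharmonic. The
latter either is identically $-\infty$ or equals $-\infty$ only on a polar set.
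\end{proof}

Let $\partial$ denote differentiation with respect to the $(1,1)$ entry of
$B_1$. Note that $A_K$ does not depend on $B_1$.

\begin{lemma}\label{lem:generic}
Outside a closed null subset of $\fP$, every plant is nondegenerate and has a
simple LQG pole in the spectrum of $A_K$ with $\alpha\ne0$ and
$\partial\chi\ne0$.
\end{lemma}

\begin{proof}
By (\ref{F0}) and (\ref{anti}), the three traces in (\ref{ab}), multiplied by
$d(s)d(-s)$, are polynomials $\pi_0,\pi_K,\pi_L$ in $s$. Their coefficients are
real analytic on $\fP$. For eigenvalues $\lambda$ of $A_K$ and $\lambda'$ of
$A_L$, let $\delta(\lambda,\lambda')$ be the product of the four numbers
\begin{gather*}
 (d'\pi_0\pi_K)(\lambda),\qquad (d'\pi_0\pi_L)(\lambda'),\\
 \pi_K(\lambda)\pi_0(\lambda')-\pi_0(\lambda)\pi_L(\lambda'),\qquad
 (\pi_0\partial\pi_K-\pi_K\partial\pi_0)(\lambda).
\end{gather*}
If $\delta(\lambda,\lambda')\ne0$ for some pair, the plant has the required
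properties. The coefficients of
$\prod_{\lambda,\lambda'}(z-\delta(\lambda,\lambda'))$ are symmetric in each
set of eigenvalues, and hence are real analytic on the connected set $\fP$. It
therefore suffices to find one plant for which this polynomial is not
$z^{n^2}$.

Such a plant is computed in Section~\ref{sec:ex} for $n=m_2=p_2=1$ and $m=p=2$;
see (\ref{ratios}). For larger dimensions, add decoupled stable modes away from
its two poles, and pad $B_1,B_2,C_1,C_2$ with zeros. This does not change the
residues (\ref{ab}) at those poles.
\end{proof}

\begin{theorem}\label{th:generic}
Fix any dimensions with $p>m_2$ and $m>p_2$, and suppose $\phi$ in (\ref{phi})
is not classical.
\begin{itemize}
\item[(a)] For almost every plant and all $\theta\in(0,\theta_*)$ outside a
polar set, which may depend on the plant,
\begin{equation}\label{main}
 0<\limsup_{N\to\infty}\Delta_N(\theta)^{1/N}<1 .
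\end{equation}
\item[(b)] If $\phi$ is steep, then, for every fixed $\theta>0$, (\ref{main})
holds for almost every plant for which the problem is feasible.
\end{itemize}
In both cases the optimal controller is infinite-dimensional, and every
admissible finite-order controller is strictly outperformed by another
finite-order controller. If $\phi'$ is rational, (\ref{main}) can be replaced
by (\ref{two}).
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:exist}(c). For the lower bound, let
$\sigma_\chi(x)$ be the solution of $\sigma=x(1+\chi\sigma\eta(\sigma))$ which
vanishes at $x=0$. It is holomorphic in $(x,\chi)$ near $\{0\}\times\mC$ and is
the local inverse of $1/\xi_\chi$. Let $E\subset\mC$ be the set of $\chi$ for
which $\sigma_\chi$ is fast.

We first show that $E$ is polar. Since $\eta$ is not constant, there is a point
$z_0\ne0$ with $\eta'(z_0)\ne0$ in a disc about the origin on which $\eta$ is
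holomorphic. For $\chi=1/(z_0^2\eta'(z_0))$, the function $\xi_\chi$ has a
critical point at $z_0$. Hence $1/\xi_\chi$ takes the same finite value at two
different noncritical points of the disc. Join these points to the origin by
paths in the disc which avoid the poles and critical points of $1/\xi_\chi$.
Along the images of the paths, $\sigma_\chi$ continues to two different values
at one point. By Gonchar's theorem, this $\chi$ is not in $E$. Thus $E$ is
polar by Lemma~\ref{lem:fast}(b).

Next, almost every plant has a simple LQG pole with $\alpha\ne0$ and
$\chi\notin E$. Indeed, near a plant covered by Lemma~\ref{lem:generic}, the
ratio $\chi$ is real analytic and is locally bi-Lipschitz on each line in the
direction $\partial$. The set $E$ is contained in a Borel set of zero length,
so the assertion follows from Fubini's theorem.

Fix such a plant and pole, and take $g_\theta$ and $t$ from
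Lemma~\ref{lem:limit}. Suppose $\Delta_N(\theta)^{1/N}\to0$ on a nonpolar
subset of $(0,\theta_*)$. The $\cH_2$-norm controls the uniform norm on compact
subsets of the open right half-plane, so (\ref{gap}) shows that $g_\theta$ is
fast for these $\theta$. By Lemma~\ref{lem:fast}(b), it is fast for all
$\theta$ in a complex neighbourhood of $[0,\theta_*)$. Its principal part on
$\cC$ is a Cauchy integral. Lemmas~\ref{lem:limit}(a) and \ref{lem:fast}(a)
therefore show that $t(\cdot,\theta)$ is fast for all small $\theta\ne0$. By
Lemma~\ref{lem:fast}(b) again, $t(\cdot,0)$ is fast. Hence so is
$x(\alpha+t(x,0))$, which equals $\sigma_\chi(\alpha x)$ by (\ref{key}). This
contradicts $\chi\notin E$ and proves (a).

For (b), fix $\theta$ and let $\mathcal E$ be the set of feasible plants with
$\Delta_N(\theta)^{1/N}\to0$. Each $J_N$ is upper semicontinuous in the plant,
so $\mathcal E$ is a Borel set. For $\tau>0$, the invertible linear map
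\[
 T_\tau:(A,B_1,B_2,C_1,C_2)\mapsto(A,B_1,B_2/\sqrt\tau,\sqrt\tau C_1,C_2)
\]
preserves $\fP$. After rescaling of the control, it multiplies every closed
loop by $\sqrt\tau$. Up to a constant factor in the cost, the problem for
$T_\tau P$ at intensity $\theta$ is thus the problem for $P$ at intensity
$\tau\theta$. By (a) and the equality $\theta_*=R/\gamma^2$, the set
$\{\tau:T_\tau P\in\mathcal E\}$ is null for almost every plant $P$. Tonelli's
theorem shows that $T_\tau^{-1}\mathcal E$ is null for almost every $\tau$.
Hence $\mathcal E$ is null.

Finally, (\ref{main}) implies $\Delta_N(\theta)>0$ for every $N$. The remaining
assertions follow from Theorems~\ref{th:exist} and \ref{th:order}.
\end{proof}

\section{An example of quadro-quartic control}\label{sec:ex}

Consider a noisy integrator with parameters $b,c>0$, $b\ne c$:
\[
 \rd X=u\,\rd t+b\,\rd W_1,\qquad Z=\begin{bmatrix}cX\\u\end{bmatrix},\qquad
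 \rd y=X\rd t+\rd W_2 .
\]
Here $K=-c$, $L=-b$, $d(s)=(s+b)(s+c)$, and
\[
 U=\frac1{s+c}\begin{bmatrix}c\\s\end{bmatrix},\qquad
 V=\frac1{s+b}\begin{bmatrix}b&s\end{bmatrix},\qquad
 F_0=\frac{bc}{d(s)}\begin{bmatrix}s+b+c&-c\\-b&-s\end{bmatrix}.
\]
The polynomials in the proof of Lemma~\ref{lem:generic} are
\begin{gather*}
 \pi_0=2b^2c^2(b^2+bc+c^2-s^2),\\
 \pi_K=b^2c^2((b+c)^2+c^2-s^2),\qquad
 \pi_L=b^2c^2((b+c)^2+b^2-s^2).
\end{gather*}
The ratios at the poles $-c$ and $-b$ are therefore
\begin{equation}\label{ratios}
 \chi_K=\frac{b+c}{2b},\qquad \chi_L=\frac{b+c}{2c}.
\end{equation}
They are nonzero and different, and $\partial\chi_K/\partial b\ne0$, as
required in that proof.

For $\phi(z)=z+z^2/2$, the cost (\ref{cost}) is the LQQG functional
$\|F\|_2^2+\frac\theta2\|F\|_4^4$ of \cite{VP10}. By Theorem~\ref{th:order},
this first-order plant has an infinite-dimensional optimal controller and obeys
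(\ref{two}) for all $\theta>0$, with at most finitely many exceptions in any
bounded interval.

The limit equation shows how this differs from the risk-sensitive case. For
$b=2$ and $c=1$, the pole $\lambda=-1$ has $\alpha=8$ and $\beta=6$. For
$\phi(z)=-\ln(1-z)$, equation (\ref{key}) gives $\sigma=\alpha x/(1+\beta x)$.
With $x=\theta/(s-\lambda)$, this function has a single pole at
$s=\lambda-\beta\theta$. For the LQQG cost, (\ref{key}) becomes
\[
 \sigma^2+(1-(\alpha-\beta)x)\sigma-\alpha x=0 ,
\]
whose solution has branch points at
$s=\lambda-\theta(\sqrt\alpha\pm\sqrt\beta)^2$.

\section{Conclusion}\label{sec:conc}

Among steep covariance-analytic costs with nonnegative weights and a positive
mean square term, only the LQG and risk-sensitive costs have finite-order
optimal controllers on a subset of $\fP$ of positive measure. For every other
such cost, almost every feasible plant has an infinite-dimensional optimal
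controller, whose cost is approached geometrically in the order but no faster.
This includes every finite truncation of the risk-sensitive cumulant series
beyond its first term.

When $\phi'$ is not rational, the geometric lower bound has been proved only
along a subsequence of orders. Without steepness, the results are confined to
the interval $[0,\theta_*)$. The pure $\cH_{2k}$-norms with $k>1$, for which
$\phi_1=0$ and there is no LQG limit, are not covered.

\end{document}
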